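\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle_T}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\begin{document}

\title{The price of signaling in multiaccess broadcast with control sharing near full load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n\ge2$ users with unbounded buffers that share a slotted collision
channel. Arrivals are independent and Bernoulli, with equal rates that sum to
$1-\eps$. Packets carry no control data, but after each slot every user learns
who transmitted. Let $m=n\log n$. For all $n$, and all $\eps$ below an absolute
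constant, the optimal mean backlog is shown to exceed that of a centralized
scheduler by $\Theta\big(m\log(1+1/(\eps m))\big)$. When $n\to\infty$ and
$\eps\to0$, the excess is determined with its exact constant in three regimes.
It is asymptotic to $4m\log(1/(\eps m))$ if $\eps m\to0$; to
$\Lambda(\gamma)/\eps$, for an explicit function $\Lambda$, if
$\eps m\to\gamma\in(0,\infty)$; and to $1/\eps$ if $\eps n\to\infty$. In the
last regime decentralization triples the backlog. The lower bounds hold for all
strategies, and the upper bounds are attained by explicit deterministic
strategies. For fixed $n$, the excess remains $\Theta(\log(1/\eps))$ with
ordinary ternary feedback, or with idle/busy feedback alone.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Control stations that see each other's actions can use those actions as
messages. If actions are real valued, such messages can be almost free: a
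station hides its observation in a tiny perturbation of its
action~\cite{Bismut,SandellAthans}. If actions are finite valued, a message
requires a real change of action, and it has a price.

Mahajan~\cite{Mahajan} gave a dynamic program for this \emph{control sharing}
information structure with finite actions, and solved it for a multiaccess
broadcast system with two symmetric users and one-packet buffers. The dynamic
program describes optimal signaling, but it does not say how large its price is.
In particular, it leaves open how close $n$ users with real queues can come to a
scheduler that sees all the queues.

We answer this question for symmetric Bernoulli traffic near full load. This is
where signaling is hardest. At load $1-\eps$, only a fraction $\eps$ of the
slots can be idle or hold a collision, and these slots must carry nearly all the
information that the users exchange.

\subsection{Literature Overview}

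Exact solutions of the multiaccess broadcast problem are known for very small
systems. For two symmetric users with one-packet buffers, the window protocol
of~\cite{HluchyjGallager} meets the numerical bound of~\cite{OoiWornell}, and
its optimality is proved in~\cite{Mahajan} using the common information
approach~\cite{NMT}.

For larger systems, the gap between distributed access and perfect scheduling is
a classical subject~\cite{Kleinrock}. Constant mean delay is possible at loads
below $1/e$~\cite{GMPS}. Pippenger~\cite{Pippenger} showed that an infinite
population can approach full throughput if the number of colliding users is fed
back. For $n$ buffered users at load $1-\eps$, time division has delay of order
$n/\eps$. The common information based protocol of Ouyang and
Teneketzis~\cite{CIMA} attains full throughput and delay linear in $n$ without
knowing the rates. A centralized scheduler has delay of order $1/\eps$. Mohan
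\emph{et al.}~\cite{QZMAC} come close to the centralized delay in simulations;
their optimality analysis lets a packet header carry the sender's queue length,
which our model excludes. We know of no published result that determines the
order of the optimal excess over the centralized backlog when users communicate
only through their actions.

Related questions arise in load balancing. Mendelson and Kuang~\cite{CARE} track
a queue within error $x$ using messages at a rate of order $1/x^2$, and Luo and
Zubeldia~\cite{LuoZubeldia} obtain heavy-traffic optimality from infrequent
observations. The first scaling also underlies our strategies. In those models,
however, messages use a separate channel and consume no service capacity.

We borrow three further ideas. One is the conditional independence of local
states under control sharing~\cite[Proposition~2]{Mahajan}, which we use to
prove a converse. The other two are the decomposition of queues with
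vacations~\cite{FuhrmannCooper} and the drift analysis of the imbalance between
queues~\cite{EryilmazSrikant}. Our formula for $\Lambda$ is suggested by a
diffusion similar to the Bessel limit of polling systems~\cite{CPR}, although
the proofs use no such limit.

\subsection{Contributions of the paper}

All results are for unbounded buffers and symmetric Bernoulli arrivals. Under
control sharing, we find the order of the optimal excess backlog uniformly in
$n$ and in small $\eps$ (Theorem~\ref{thm:order}). It follows that the optimal
backlog is of order $1/\eps$ whatever the number of users, and that it is
asymptotic to the centralized backlog exactly when $\eps n\log n\to0$.

For $n\to\infty$ and $\eps\to0$, we find the exact constant whenever
$\eps n\log n$ is bounded or $\eps n\to\infty$ (Theorem~\ref{thm:sharp}).
Between these two ranges we prove the corresponding lower bound, but the upper
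bound only up to a constant factor. For fixed $n$, we also show that the excess
on the ordinary collision channel is of order $\log(1/\eps)$
(Theorem~\ref{thm:binary}).

Section~\ref{sec:model} gives the model and the results.
Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the
upper bounds. Section~\ref{sec:binary} treats weaker feedback, and
Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Users are indexed by superscripts and slots by subscripts. We write $X_{1:t}$
for $(X_1,\dots,X_t)$ and $\mathbf U_t$ for $(U^1_t,\dots,U^n_t)$. Logarithms
are natural, and
\[ m=n\log n . \]
The letters $c$ and $C$ denote positive constants that may change between lines.
They are absolute unless a subscript shows a dependence. We write $a\asymp b$ if
$cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$.

\section{Multiaccess broadcast with control sharing}\label{sec:model}

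\subsection{Model and Problem Formulation}

\subsubsection*{System components}
There are $n\ge2$ users. User $i$ holds $X^i_t$ packets at the start of slot
$t$, with $X^i_1=0$. It chooses $U^i_t\in\{0,1\}$ subject to $U^i_t\le X^i_t$,
where $U^i_t=1$ means that it transmits. At the end of the slot it receives
$W^i_t$ packets. The $W^i_t$ are independent Bernoulli variables with mean
$p=(1-\eps)/n$, where $0<\eps\le1/2$.

\subsubsection*{System dynamics}
A slot is a \emph{success} if exactly one user transmits, and is \emph{wasted}
otherwise. Let $I_t$ be the indicator of a wasted slot. Then
$X^i_{t+1}=X^i_t-U^i_t(1-I_t)+W^i_t$. The backlog $Q_t=\sum_iX^i_t$ satisfies
\begin{equation}\label{eq:Q}
 Q_{t+1}=Q_t-1+I_t+A_t,\qquad A_t=\textstyle\sum_iW^i_t .
\end{equation}

\subsubsection*{Information structure}
Each user sees its own queue and all past actions:
\[ U^i_t=g^i_t(X^i_{1:t},\mathbf U_{1:t-1}). \]
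The strategy $\mathbf g=(g^i_t)$ may depend on $n$ and $\eps$. For $n=2$, this
is the same as ternary (idle/success/collision) feedback.

\subsubsection*{Cost and performance}
For a function $\phi$, let
$\avg{\phi(Q,I)}=\frac1T\sum_{t=1}^T\EXP[\phi(Q_t,I_t)]$. The cost of a
strategy is
\[ J(\mathbf g)=\limsup_{T\to\infty}\avg Q . \]
A centralized scheduler wastes a slot only when $Q_t=0$. By~\eqref{eq:Q}, its
backlog is pathwise no larger than that of any strategy. Let $Q^c$ denote its
stationary backlog. Then
\[ J_c:=\EXP Q^c=\frac{\sigma^2+\eps(1-\eps)}{2\eps},\qquad \sigma^2=np(1-p). \]

\begin{problem}
Let $J^*=\inf_{\mathbf g}J(\mathbf g)$. Determine the excess $\Delta=J^*-J_c$ as
a function of $n$ and $\eps$.
\end{problem}

\subsection{Statement of the results}

\begin{theorem}[Order of the excess]\label{thm:order}
There is an absolute constant $\eps_0>0$ such that, for all $n\ge2$ and
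$\eps\le\eps_0$,
\[ \Delta\asymp m\log\Big(1+\frac1{\eps m}\Big). \]
\end{theorem}

To state the exact asymptotics, let
\[ H(s)=s+(1-s)\log(1-s)=\sum_{k\ge2}\frac{s^k}{k(k-1)},\qquad 0\le s\le1 . \]
Set $r(\xi)=1$ for $0\le\xi\le1$. For $\xi>1$, let $r(\xi)$ be the root in
$(0,1)$ of $H(r)/r=1/\xi$. For $\gamma>0$, define a probability density
$f_\gamma$ on $(0,\infty)$ and a number $\Lambda(\gamma)$ by
\[
 f_\gamma(\xi)\propto\exp\Big(-2\gamma\xi+2\int_1^\xi\frac{r(s)}s\,ds\Big),
 \qquad
 \Lambda(\gamma)=\int_0^\infty r(\xi)f_\gamma(\xi)\,d\xi .
\]

\begin{theorem}[Exact asymptotics]\label{thm:sharp}
Let $n\to\infty$ and $\eps\to0$. Then $\Delta\ge(1-o(1))\Lambda(\eps m)/\eps$.
If $\eps m$ is bounded or $\eps n\to\infty$, then
$\Delta\sim\Lambda(\eps m)/\eps$. In particular:
\begin{enumerate}
\item If $\eps m\to0$, then $J^*-J_c\sim4m\log(1/(\eps m))$.
\item If $\eps m\to\gamma\in(0,\infty)$, then $J^*/J_c\to1+2\Lambda(\gamma)$.
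\item If $\eps n\to\infty$, then $J^*/J_c\to3$.
\end{enumerate}
\end{theorem}

The proofs show that, for many users and a large backlog $q$, the longest run of
successes that can be sustained has length about
\[ \tau(q)=q/r(q/m). \]
Informally, the optimal backlog then moves with unit variance and drift
$-\eps+1/\tau(q)$, and $f_{\eps m}$ is the stationary density of $q/m$.

The series for $H$ shows that $H(s)/s^2$ increases from $1/2$ to $1$, and that
$H(s)/s\le s/(2(1-s))$. Hence $r$ is continuous and nonincreasing, $\xi r(\xi)$
is nondecreasing, and
\begin{equation}\label{eq:r}
 \frac2{\xi+2}\le r(\xi)\le\min\Big\{1,\frac2\xi\Big\},\qquad
 \max\Big\{q,\frac{q^2}{2m}\Big\}\le\tau(q)\le q+\frac{q^2}{2m}.
\end{equation}
Also, $\tau$ is increasing, and $\tau(\beta q)\le\beta^2\tau(q)$ for
$\beta\ge1$.

\subsection{From wasted slots to backlog}

Every strategy of finite cost wastes a fraction $\eps$ of the slots. Its cost
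depends only on the backlog at which it wastes them. To make this precise, note
that if $J(\mathbf g)<\infty$, the time-averaged laws of $(Q_t,I_t)$ are tight.
We call any subsequential limit a \emph{limit law}, and write $(Q,I)$ for a pair
with that law.

\begin{lemma}\label{lem:account}
\begin{enumerate}
\item If $\avg Q$ or $\avg{QI}$ is bounded in $T$, then both are. In that case
$\EXP\max_{t\le T+1}Q_t=O(\sqrt T)$, $\avg I\to\eps$, and
$J(\mathbf g)\le J_c+\limsup_T\avg{QI}/\eps$.
\item Under a limit law, $\EXP I=\eps$ and $Q$ is distributed as $Q^c+V$. Here
$V$ is independent of $Q^c$ and has the law of $Q$ given $I=1$. Hence
$J(\mathbf g)\ge J_c+\delta$, where $\delta=\EXP V=\EXP[QI]/\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:central}
For $K\ge1$ and $b\ge2$,
\[ \PR(Q^c\le K)\le C\eps K,\qquad
   \EXP\frac1{Q^c+b}\asymp\eps\log\Big(1+\frac1{\eps b}\Big). \]
If $n\to\infty$ and $\eps\to0$, then $\eps Q^c$ converges in law to an
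exponential variable of rate $2$. If also $\eps b\to0$, then
$\EXP[1/(Q^c+b)]\sim2\eps\log(1/(\eps b))$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:account}.

\begin{definition}
A \emph{weight} is a continuous function $w\colon[0,\infty]\to[0,1]$. Its
modulus is $\omega(\beta)=\sup\{|w(\xi)-w(\xi')|:\xi\le\xi'\le\beta\xi\}$. Note
that $\omega(\beta)\to0$ as $\beta\downarrow1$.
\end{definition}

The next lemma plays the role of the average cost optimality equation. Its proof
is in Appendix~\ref{app:weight}.

\begin{lemma}\label{lem:weight}
The function $\Lambda$ is continuous and positive. It satisfies
$\Lambda(\gamma)\sim4\gamma\log(1/\gamma)$ as $\gamma\to0$, and
$\Lambda(\gamma)\to1$ as $\gamma\to\infty$. For each $\gamma\in(0,\infty)$ there
is a weight $w$, with $\xi(1-w(\xi))$ bounded, such that
\begin{equation}\label{eq:verify}
 \EXP\big[QI\,(1-w(Q/m))\big]+\EXP\big[(wr)(Q/m)\big]\longrightarrow\Lambda(\gamma)
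\end{equation}
as $n\to\infty$ and $\eps m\to\gamma$, uniformly over all limit laws.
\end{lemma}

\section{Lower bounds for arbitrary strategies}\label{sec:lower}

We proceed in three steps.
\begin{enumerate}
\item Show that a run of successes, however long, carries little information.
\item Deduce that, from backlog $q$, a slot is wasted within about $\tau(q)$
slots.
\item Convert this into a bound on the cost.
\end{enumerate}

\subsection*{Step 1: Successes carry little information}

Fix a strategy, a slot $t$, and a length $L$, and condition on all arrivals
before slot $t$. A \emph{history} $h$ is a value of $\mathbf U_{t:t+L-1}$. It is
\emph{clean} if all its slots are successes.

\begin{lemma}\label{lem:entropy}
$\displaystyle\sum_{h\text{ clean}}\PR(h)\log\frac1{\PR(h)}\le4+\log n$.
\end{lemma}

\begin{IEEEproof}
Given a partial history, whether user $i$ acts in agreement with it depends only
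on the arrivals of user $i$. So the partial history is a product event, and the
next actions are conditionally independent given it, as
in~\cite[Proposition~2]{Mahajan}.

Given a partial history, let $\varphi$ be the probability that the next slot is
wasted, and $s_i$ the probability that only user $i$ transmits. By independence,
for $i\ne j$,
\[ s_is_j=\PR(\text{nobody transmits})\,\PR(\text{exactly $i$ and $j$ transmit}). \]
Hence $\sum_{i\ne j}s_is_j\le\varphi^2/2$. Suppose that $s_1$ is the largest
$s_i$, and put $\varrho=\sum_{i\ge2}s_i$. Then
$(1-\varphi)\varrho\le\sum_{i\ne j}s_is_j$ and $\varrho\le1-\varphi$. Using the
first bound for $\varphi\le1/2$ and the second for $\varphi>1/2$, we get
$\varrho\le\min\{\varphi,2\varphi^2\}$. Therefore
\[
 \sum_is_i\log\frac1{s_i}\le(1-s_1)+\varrho\log\frac n\varrho
 \le2\varphi+\varphi\log n+\sqrt\varrho\le(4+\log n)\varphi .
\]
Now expand $\log(1/\PR(h))$ by the chain rule. All terms are nonnegative, so the
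total contribution of slot $s$ is at most $4+\log n$ times the probability that
$s$ is the first wasted slot. These probabilities sum to at most one.
\end{IEEEproof}

\subsection*{Step 2: A slot must be wasted}

Each clean history commits every user to a number of deliveries. For $L$ beyond
$\tau(Q_t)$ and large $n$, any such commitment is very unlikely to be feasible.
Lemma~\ref{lem:entropy} then shows that all clean histories together are
unlikely.

\begin{definition}
A tuple $(\beta,\pi,K_0,a)$ is \emph{forcing} if the following holds for every
strategy and every $t$. On the event $K_0\le Q_t\le am/\eps$, with conditional
probability at least $\pi$ given the arrivals before slot $t$, there is a wasted
slot $s$ such that
\[ t\le s\le t+\beta\tau(Q_t),\qquad Q_t/\beta\le Q_s\le\beta Q_t . \]
\end{definition}

\begin{proposition}\label{prop:force}
\begin{enumerate}
\item For each $\eta\in(0,1/2]$ there are $K_0$ and $n_0$ such that
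$(1+2\eta,1-\eta,K_0,\eta/6)$ is forcing whenever $n\ge n_0$ and
$\eps\le\eta/6$.
\item For each fixed $n$, some tuple with $\pi,a>0$ is forcing for all
$\eps\le1/2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:force}.

\subsection*{Step 3: The cost of the wasted slots}

\begin{proposition}\label{prop:charge}
If $(\beta,\pi,K_0,a)$ is forcing, then every limit law and every weight satisfy
\[
 \pi\,\EXP[(wr)(Q/m)]\le\beta^4\,\EXP\big[QI\,(w(Q/m)+\omega(\beta))\big]
 +C_{\beta,K_0,a}\,\eps .
\]
\end{proposition}

\begin{IEEEproof}
Let each slot $t$ with $K_0\le Q_t\le am/\eps$ charge the amount $(wr)(Q_t/m)$
to one wasted slot as in the definition, if there is one. A wasted slot with
backlog $q$ is charged only if $q\le\beta am/\eps$. It is charged at most
$\beta^3\tau(q)+1$ times, and each charge is at most
$\beta r(q/m)(w(q/m)+\omega(\beta))$. Its total charge is thus at most
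$\beta^4q(w(q/m)+\omega(\beta))+2\beta$.

The charges and the time lags are bounded, so we may average over time and pass
to the limit law. This proves the claim with the left side restricted to
$K_0\le Q\le am/\eps$. By~\eqref{eq:r}, the omitted part is at most
$\PR(Q^c\le K_0)+2\eps/a$, and Lemma~\ref{lem:central} applies.
\end{IEEEproof}

We also use the following consequence of~\eqref{eq:r}, Lemma~\ref{lem:account},
and Jensen's inequality applied to $V$:
\begin{equation}\label{eq:jensen}
 \EXP\,r(Q/m)\ge\EXP\frac{2m}{Q^c+\delta+2m}.
\end{equation}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:order}]
Take a limit law of any strategy of finite cost. Use part~1 of
Proposition~\ref{prop:force} with $\eta=1/2$ for $n\ge n_0$, and part~2 for the
finitely many smaller $n$. Proposition~\ref{prop:charge} with $w=1$, together
with~\eqref{eq:jensen} and Lemma~\ref{lem:central}, gives
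\[ \delta+C\ge c\,m\log\Big(1+\frac1{\eps(\delta+2m)}\Big). \]
Put $v=1/(\eps m)$. We may assume $\delta\le m\log(1+v)$. Then
$\delta/m+2\le2\sqrt{1+v}$, so
\[
 \log\Big(1+\frac1{\eps(\delta+2m)}\Big)
 \ge\log\Big(1+\frac{\sqrt{1+v}-1}2\Big)\ge\frac14\log(1+v).
\]
Since $m\log(1+v)\ge\log(1+1/\eps)$, the additive constant is absorbed when
$\eps_0$ is small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Write $\Lambda=\Lambda(\eps m)$. By Lemma~\ref{lem:weight}, $\eps=o(\Lambda)$.
Take any sequence of limit laws. We may assume that $\eps\delta\le\Lambda$ and,
passing to a subsequence, that $\eps m\to\gamma\in[0,\infty]$. Let $\eta\to0$
slowly in Propositions~\ref{prop:force} and~\ref{prop:charge}. For each fixed
weight, this gives
\begin{equation}\label{eq:low}
 \EXP[QI\,w(Q/m)]\ge(1-o(1))\,\EXP[(wr)(Q/m)]-o(\Lambda).
\end{equation}
We must show that $\eps\delta=\EXP[QI]\ge(1-o(1))\Lambda$.

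If $0<\gamma<\infty$, take the weight of Lemma~\ref{lem:weight} and
combine~\eqref{eq:low} with~\eqref{eq:verify}.

If $\gamma=0$, take $w=1$. Since
$2\eps m\le\eps(\delta+2m)\le\Lambda+2\eps m$, Lemma~\ref{lem:central} shows
that the right side of~\eqref{eq:jensen} is asymptotic to
$4\eps m\log(1/(\eps m))\sim\Lambda$.

If $\gamma=\infty$, take $w=1$. Here $\EXP Q=J_c+\delta=O(1/\eps)=o(m)$, so
$\EXP\,r(Q/m)\to1$.
\end{IEEEproof}

\section{Strategies that attain the bounds}\label{sec:upper}

Under control sharing, one deliberate collision conveys one bit from every user.
We build two strategies on this fact and then evaluate them.

\subsection*{Step 1: A strategy for large $\eps m$}

Let $\theta=\lceil4/(\eps n)\rceil$. The \emph{gated strategy} runs in cycles.
In the first slot of a cycle, every user with at least $\theta$ packets
transmits. If $k$ users do so, they then send $\theta$ packets each, in turn.
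When $k=1$, the first slot has already delivered one of these packets, and the
second slot is left idle. Every cycle thus has $1+\theta k$ slots, exactly one
of which is wasted.

\begin{proposition}\label{prop:gated}
The gated strategy has $J\le45/\eps$. If $\eps n\ge4$, it has
$\eps(J-J_c)\le1+\eps+44/(\eps n)$.
\end{proposition}

The proof is in Appendix~\ref{app:gated}.

\subsection*{Step 2: A strategy for bounded $\eps m$}

To run for $\tau(q)$ slots without waste, the users need accurate knowledge of
all queues, and an accurate report takes many slots. But during one run most
users receive nearly their mean number of packets. So a single slot can identify
the few that have fallen behind, and these can be given a large safety margin at
little total cost. Accurate reports are then needed only rarely.

Fix $\eta\le1/30$ with $1/\eta$ an integer, assume $\eps\le\eta^7$, and set
\[ R=\eta^{-6},\qquad\Gamma=4\eta^{-4}. \]
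The users keep a common \emph{list} of packets that are known to be waiting,
together with their owners. Let $Z^i$ be the number of unlisted packets of
user~$i$.

The \emph{checked strategy} runs in epochs. An epoch starts with $P$ listed
packets and a commonly known integer $z\ge1$ such that $Z^i\le z$ for all $i$.
Initially $P=0$ and $z=1$. Define
\begin{equation}\label{eq:param}
\begin{gathered}
 K=P+nz+\eta^2m,\qquad x=K/n,\qquad \theta=\lceil\eta x\rceil,\\
 L=\Big\lfloor\min\Big\{(1-13\eta)\tau(K),\ \frac{\eta K}{R\eps}\Big\}\Big\rfloor .
\end{gathered}
\end{equation}
The initial backlog lies in $[P,K]$. Also, $x\ge\max\{1,\eta^2\log n\}$ and
$L\ge K/4$, so $RL\ge P$.

The epoch consists of $R$ runs of $L$ \emph{service slots}, with one
\emph{check slot} between consecutive runs, followed by a \emph{report}. No user
is flagged at the start of the epoch.
\begin{enumerate}
\item \emph{Service slots.} The first $P$ service slots deliver the listed
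packets. In each later one, the user of lowest level sends an unlisted packet,
with ties broken by index. The \emph{level} of user $i$ is
$S^i+\Gamma x\,\IND[i\text{ is flagged}]$, where $S^i$ counts the unlisted
packets that it has sent in the service slots of this epoch. If the chosen user
has no unlisted packet, the slot is idle and the report starts immediately
afterwards.

\item \emph{Check slots.} Let $M^i_s$ be the number of arrivals at user $i$ in
the first $s$ service slots, minus $ps$. In a check slot that follows $s$
service slots, user $i$ transmits an unlisted packet if $M^i_s\ge-\eta x$ and
$Z^i\ge1$. Users that stay silent are flagged for the rest of the epoch.

\item \emph{Report.} Each user freezes its current value of $Z^i$ and transmits
in the next $\lfloor Z^i/\theta\rfloor$ slots. Each transmission adds $\theta$
of its packets to the list. The transmitted packet is one of these, and it
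leaves the list if it gets through. The report ends with its first idle slot. If
the report has $N$ slots, the next epoch uses $z'=\theta-1+N$.
\end{enumerate}
The list, the levels, and the parameters are all functions of past actions, so
this is a valid strategy.

Call an epoch \emph{small} if $K<\eta m$. Otherwise, call it \emph{good} if
$nz\le2\eta K$ and \emph{stale} if $nz>2\eta K$. A good epoch has
$P\ge(1-3\eta)K$. In the next lemma, $o(1)$ refers to $n\to\infty$ with $\eta$
fixed, uniformly in $\eps$ and in the past.

\begin{lemma}\label{lem:epoch}
Condition on the past at the start of an epoch. Let $F$ be the sum of $Q_tI_t$
over the epoch, and let $K'$ be the value of $K$ in the next epoch.
\begin{enumerate}
\item $\EXP N\le C_\eta$ and $\EXP F^2\le C_\eta K^2$.
\item With probability $1-o(1)$ the epoch is \emph{typical}, which means that:
$N\le9\eta R$; the backlog stays within $3\eta K$ of its initial value through
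the start of the next epoch; and, if the epoch is good, all $RL$ service slots
are successes.
\item $\EXP\big[K'\,\IND[\text{the next epoch is stale}]\big]$ is at most
$K/2+C_\eta n$. It is $o(K)$ if the present epoch is not stale.
\end{enumerate}
\end{lemma}

Summing over epochs yields the reverse of Proposition~\ref{prop:charge}.

\begin{proposition}\label{prop:checked}
Let $\bar r=\EXP\,r(Q^c/m)$.
\begin{enumerate}
\item For $n\ge n_0(\eta)$, the checked strategy has finite cost, and for every
weight,
\[
 \limsup_T\avg{QI\,w(Q/m)-(wr)(Q/m)}
 \le C\big(\eta+\omega(1+8\eta)\big)\bar r+3\eta\eps m+C_\eta\eps .
\]
\item For $\eta=1/30$ and any $n$, $\limsup_T\avg{QI}\le C_n(\bar r+\eps)$.
\end{enumerate}
\end{proposition}

Appendices~\ref{app:epoch} and~\ref{app:checked} contain the proofs.

\subsection*{Step 3: Evaluation of the cost}

Pathwise comparison with the centralized queue gives
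\begin{equation}\label{eq:compare}
 \limsup_T\avg{r(Q/m)}\le\bar r .
\end{equation}
Moreover,~\eqref{eq:r} implies that $r(\xi)\le(2+b)/(\xi+b)$ for every $b>0$, so
\begin{equation}\label{eq:rbar}
 \bar r\le\EXP\frac{(2+b)m}{Q^c+bm}.
\end{equation}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:order}]
If $\eps m\ge1$, then $m\log(1+1/(\eps m))\ge(\log2)/\eps$, and
Proposition~\ref{prop:gated} suffices. If $\eps m<1$, use the checked strategy
with $\eta=1/30$. Apply part~1 of Proposition~\ref{prop:checked} with $w=1$ for
large $n$, and part~2 for the finitely many other $n$. With~\eqref{eq:compare}
and Lemma~\ref{lem:account}, this gives $\eps\Delta\le C(\bar r+\eps m)$. Now
use~\eqref{eq:rbar} with $b=2$, and Lemma~\ref{lem:central}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
If $\eps n\to\infty$, Proposition~\ref{prop:gated} gives $\eps\Delta\le1+o(1)$,
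as required. If $\eps m$ is bounded, pass to a subsequence on which
$\eps m\to\gamma<\infty$, and use the checked strategy with a fixed $\eta$.

If $\gamma=0$, take $w=1$ in Proposition~\ref{prop:checked} and $b=\eta$
in~\eqref{eq:rbar}. Lemma~\ref{lem:central} gives
\[ \eps\Delta\le(4+C\eta+o(1))\,\eps m\log(1/(\eps m)). \]

If $\gamma>0$, take the weight of Lemma~\ref{lem:weight}. Choose horizons along
which $\avg{QI}$ tends to its upper limit and the averaged laws converge. Both
functions in~\eqref{eq:verify} are bounded, so their averages converge as well.
Adding~\eqref{eq:verify} to part~1 of Proposition~\ref{prop:checked} gives
\[ \eps\Delta\le\Lambda(\gamma)+C\big(\eta+\omega(1+8\eta)\big)+3\eta\gamma+o(1). \]

In both cases, let $\eta\to0$. Statements 1--3 of the theorem follow from
Lemma~\ref{lem:weight} and $J_c\sim1/(2\eps)$.
\end{IEEEproof}

\section{Extension to weaker feedback}\label{sec:binary}

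Suppose that, in place of $\mathbf U_t$, the users observe ternary feedback, or
only whether the slot was idle.

\begin{theorem}\label{thm:binary}
Fix $n\ge2$. With either kind of feedback, the optimal cost is
$J_c+\Theta(\log(1/\eps))$ as $\eps\to0$, with constants that depend on $n$.
\end{theorem}

\begin{IEEEproof}
The feedback is a function of $\mathbf U_t$, so the lower bound of
Theorem~\ref{thm:order} applies.

For the upper bound, take the checked strategy with $\eta=1/30$. Replace each
check slot and each report slot by a round of $n$ slots, of which the $i$-th is
reserved for user $i$. Let $N$ count report rounds, and set $z'=\theta-1+nN$.
Each slot now has one commonly known potential sender, so idle/busy feedback
reveals all actions.

The number of slots other than service slots is multiplied by $n$, and nothing
changes before the first check of an epoch. Hence~\eqref{eq:Z}
and~\eqref{eq:fluct} hold with $R$ and $N$ replaced by $nR$ and $nN$. Part~1 of
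Lemma~\ref{lem:epoch}, the first bound in its part~3, and~\eqref{eq:last} follow
as before, with constants that depend on $n$. The proof of part~2 of
Proposition~\ref{prop:checked} uses only these bounds and the slots before the
first check. Its conclusion therefore holds, and~\eqref{eq:rbar} with
Lemmas~\ref{lem:account} and~\ref{lem:central} completes the proof.
\end{IEEEproof}

\section{Discussion and Conclusion}\label{sec:conclusion}

In~\cite{Mahajan}, conditional independence is what makes the dynamic program
manageable. Here the same property limits what signaling can achieve. Users that
act independently cannot make the identity of a lone sender unpredictable
without risking a wasted slot. This turns an optimization over beliefs into a
question about one function, $\tau$.

The scale $n\log n$ separates two modes of operation. Below it, a run of
successes cannot be much longer than the backlog at its start. Above it, the
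users can also rely on packets that have not yet arrived, and the run ends when
the unluckiest of the $n$ users runs out. For $q\gg m$, the run has length about
$q^2/(2m)$. Each doubling of the backlog between $m$ and $1/\eps$ then
contributes the same amount to the excess, which explains the logarithm.

We have not found the exact constant when $\eps m\to\infty$ while $\eps n$ stays
bounded. When $\eps n$ is of order one, a user holds a few packets and one bit
cannot count them, so the lower bound of Theorem~\ref{thm:sharp} may not be
tight. The constant for fixed $n$ and the case of unequal rates also remain
open. The parameters of the checked strategy were chosen for the proof, and we
make no claim about its performance at moderate $n$ and $\eps$.

\appendices

\section{Proofs of Lemmas~\ref{lem:account} and~\ref{lem:central}}\label{app:account}

\subsection*{Lemma~\ref{lem:account}}
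Square~\eqref{eq:Q}, take expectations, and sum over $t$:
\begin{equation}\label{eq:square}
 \frac{\EXP Q_{T+1}^2}T+2\eps\avg Q=2\avg{QI}+(1-2\eps)\avg I+\sigma^2+\eps^2 .
\end{equation}
So $\avg Q$ is bounded if $\avg{QI}$ is. The converse is clear.

Let $Q^*=\max_{t\le T+1}Q_t$, which is at most $nT$. The backlog falls by at
most one per slot, so $(Q^*)^2/2\le\sum_{t\le(n+1)T+1}Q_t$. Thus
$\EXP Q^*=O(\sqrt T)$. By~\eqref{eq:Q}, $\avg I=\eps+\EXP Q_{T+1}/T\to\eps$.
Part~1 now follows from~\eqref{eq:square}.

Under a limit law, $Q-1+I+A$ has the same law as $Q$, where $A$ is an
independent copy of $A_1$. Put $\alpha=\EXP\zeta^A$ for $0<\zeta<1$. Then
\[ (\alpha-\zeta)\,\EXP\zeta^Q=\alpha(1-\zeta)\,\EXP[I\zeta^Q]. \]
Dividing by $1-\zeta$ and letting $\zeta\uparrow1$ gives $\EXP I=\eps$. Hence
\[ \EXP\zeta^Q=\frac{\eps\alpha(1-\zeta)}{\alpha-\zeta}\,\EXP\zeta^V . \]
The centralized queue has $V=0$, so the first factor is $\EXP\zeta^{Q^c}$.
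Finally, $\EXP Q\le J(\mathbf g)$ by Fatou's lemma. This proves part~2.

\subsection*{Lemma~\ref{lem:central}}
Put $\zeta=1-s$, so that $\alpha=(1-ps)^n$. Let
$\kappa=\binom n2p^2\in[1/16,1/2]$. We have $1-s\le\alpha\le1-s/3$, and the
Bonferroni inequalities give
\[ \kappa s^2(1-s/3)\le\alpha-\zeta-\eps s\le\kappa s^2 . \]
Therefore
\begin{equation}\label{eq:pgf}
 \frac{(1-s)\eps}{\eps+\kappa s}\le\EXP(1-s)^{Q^c}\le\frac\eps{\eps+\kappa s}.
\end{equation}
Markov's inequality with $s=1/(K+1)$ bounds $\PR(Q^c\le K)$. When $n\to\infty$
and $\eps\to0$, we have $\kappa\to1/2$, and the choice $s=1-e^{-\eps v}$ gives
the exponential limit.

Next, $\EXP[1/(Q^c+b)]=\int_0^1(1-s)^{b-1}\EXP(1-s)^{Q^c}ds$.
Combine~\eqref{eq:pgf} with the inequality
$\int_0^\infty e^{-s}(v+s)^{-1}ds\le\log(1+1/v)$ \cite[5.1.20]{AS} to get
\[
 \int_0^{1/b}\frac{(1-bs)\,\eps}{\eps+\kappa s}\,ds\le\EXP\frac1{Q^c+b}
 \le\frac\eps\kappa\log\Big(1+\frac\kappa{\eps(b-1)}\Big).
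\]
The left side is at least $\frac\eps{2\kappa}\log(1+\frac\kappa{2\eps b})$, and
also at least $\frac\eps\kappa\big(\log(1+\frac\kappa{\eps b})-1\big)$. The
remaining claims follow.

\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

Let $G(\xi)=\exp(2\int_1^\xi r(s)\,ds/s)$. It equals $\xi^2$ on $[0,1]$ and,
by~\eqref{eq:r}, increases to a finite limit $G_\infty$. So $\Lambda$ is
continuous and positive. As $\gamma\to\infty$, the density $f_\gamma$
concentrates near zero, and $\Lambda\to1$. As $\gamma\to0$, since
$\xi r(\xi)\to2$ at infinity,
\[
 \int_0^\infty Ge^{-2\gamma\xi}d\xi\sim\frac{G_\infty}{2\gamma},\qquad
 \int_0^\infty rGe^{-2\gamma\xi}d\xi\sim2G_\infty\log\frac1\gamma .
\]
Hence $\Lambda\sim4\gamma\log(1/\gamma)$.

Now fix $\gamma$, write $f=f_\gamma$ and $\Lambda=\Lambda(\gamma)$, and define
\[
 y(\xi)=\frac2{f(\xi)}\int_0^\xi(r-\Lambda)f=\frac2{f(\xi)}\int_\xi^\infty(\Lambda-r)f,
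 \qquad w(\xi)=1-\frac{y(\xi)}\xi .
\]
The function $r$ is nonincreasing and has mean $\Lambda$ under $f$, so $y\ge0$.
As $\xi\to0$, $y(\xi)/\xi\to2(1-\Lambda)/3$. For large $\xi$ we have
$f'/f=-2\gamma+2r/\xi\le-\gamma$, so $y$ is bounded. Thus $w$ is continuous on
$[0,\infty]$, and $w\le1$. The function $\xi wf$ vanishes at $0$ and at
$\infty$, and its derivative is $(1+2\Lambda-2\gamma\xi)f$. It therefore rises
and then falls, which shows that $w\ge0$.

Differentiating $y$ gives $\gamma y-y'/2=\Lambda-wr$. Since $y$ is bounded,
integration against $e^{-2\gamma\xi}$ yields
\begin{equation}\label{eq:poisson}
 \gamma y(v)+\EXP[(wr)(v+E)]=\Lambda,\qquad v\ge0,
\end{equation}
where $E$ is exponential with rate $2\gamma$.

By Lemma~\ref{lem:account}, the left side of~\eqref{eq:verify} equals
\[ \eps m\,\EXP\,y(V/m)+\EXP[(wr)(V/m+Q^c/m)]. \]
By Lemma~\ref{lem:central}, $Q^c/m$ converges in law to $E$. The function $wr$
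is bounded and uniformly continuous, so
$\EXP[(wr)(v+Q^c/m)]\to\EXP[(wr)(v+E)]$ uniformly in $v$.
Now~\eqref{eq:verify} follows from~\eqref{eq:poisson}.

\section{Proof of Proposition~\ref{prop:force}}\label{app:force}

Condition on the arrivals before slot $t$, and let $K=Q_t$.

\subsection*{Part 1: Large $n$}
Put $L=\lceil(1+\eta)\tau(K)\rceil$. For $K\ge2$, we have $L\le2K+K^2/m$ and
$L-K\ge\eta L/2$.

Until the first wasted slot, the backlog equals $K$ plus a centered random walk,
minus $\eps$ per slot. The assumptions give $\eps L\le\eta K/2$. By Kolmogorov's
inequality, the walk stays within $\eta K/2$ of zero for $L$ slots, except with
probability at most $4\eta^{-2}(2/K+1/m)$. This is at most $\eta/2$ when $K_0$
and $n_0$ are large. It remains to show that the history is clean with
probability at most $\eta/2$.

Let $B$ be binomial with parameters $(L,1/n)$, and let
$\psi(j)=-\log\PR(B\ge j)$. Binomial tails are log-concave, so $\psi$ is convex
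and nondecreasing on the integers. It vanishes for $j\le0$.

A clean history $h$ fixes the number of packets that each user delivers. It thus
requires at least $j_i$ arrivals at user $i$, for integers $j_i$ with
$\sum_ij_i=L-K$. The arrival counts are independent and stochastically dominated
by $B$, so
\[ \log(1/\PR(h))\ge\textstyle\sum_i\psi(j_i). \]
We bound this sum in three cases. In the first two, we use the convexity bound
$\sum_i\psi(j_i)\ge(L-K)\psi(1)$.

\emph{Case 1: $L\le\sqrt n$.} Here $\psi(1)\ge\log(n/L)$, so the sum is at least
$(\eta K_0/4)\log n$.

\emph{Case 2: $\sqrt n<L\le m/2$.} Here $\psi(1)\ge(1-1/n)^L\ge e^{-L/n}/2$. The
function $Le^{-L/n}$ is unimodal, so we may evaluate it at the endpoints. The
sum is at least $\eta\sqrt n/(4e)$.

\emph{Case 3: $L>m/2$.} Here $K\ge m/5$, so $x=K/n\ge(\log n)/5$. Let
$k=\lfloor(L-K)/n\rfloor-1$. By convexity, the sum is at least
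$n\psi(k+1)\ge n\PR(B\le k)$.

Write $k=(1-s)L/n$ and $r=r(K/m)$. Then $0<sL/n\le x+2$, and so
$s\le(1+2/x)\,r/(1+\eta)$. For large $n$, this gives $s<r$ and $k\ge1$. We use
the following inequality from~\cite{ZS}. For an integer $1\le k\le L/n$,
\[ \PR(B\le k)\ge\Phi(-\sqrt{2Ld}\,), \]
where $\Phi$ is the standard normal distribution function, and $d$ is the
relative entropy of Bernoulli$(k/L)$ with respect to Bernoulli$(1/n)$. In our
case,
\[
 nd=(1-s)\log(1-s)+(n-1+s)\log\Big(1+\frac s{n-1}\Big)
 \le H(s)+\frac{s^2}{n-1}\le\frac{n+1}{n-1}H(s).
\]
Since $H(s)/s^2$ is increasing,
$H(s)/s\le(s/r)H(r)/r\le(s/r)(\log n)/x$. For large $n$, it follows that
\[
 Ld\le\frac{n+1}{n-1}\,\frac{(1+2/x)^2}{1+\eta}\,\log n\le(1-\eta/2)\log n .
\]
The sum is therefore at least $n^{\eta/3}$ for large $n$.

By Lemma~\ref{lem:entropy}, the probability of a clean history is at most
\[
 \frac{4+\log n}{\min\{(\eta K_0/4)\log n,\ \eta\sqrt n/(4e),\ n^{\eta/3}\}} .
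\]
This is at most $\eta/2$ when $K_0$ and $n_0$ are large.

\subsection*{Part 2: Fixed $n$}
Take $L=K^2$, $a=1/(4m)$, and $\beta=\max\{4,2m\}$. Then $L\le\beta\tau(K)$ and
$\eps L\le K/4$.

Consider the centered cumulative arrivals of one user over $L$ slots. Call this
path \emph{flat}, \emph{rising}, or \emph{falling} if it stays within $K/(8n)$
of the line from $0$ to $0$, to $2K$, or to $-2K$, respectively. By Donsker's
theorem for triangular arrays, each type has probability at least some $\nu>0$,
for all $K\ge K_0$ and all $p\in[1/(2n),1/n]$.

Draw flat paths $e^1,\dots,e^n$, a rising path $e^+$, and a falling path $e^-$,
independently from their conditional laws. Consider the three inputs
\[ (e^1,e^2,e^3,\dots),\qquad(e^1,e^+,e^3,\dots),\qquad(e^-,e^+,e^3,\dots). \]
If two inputs differ at only one user and both give clean histories, these
histories coincide. Otherwise, at their first difference the numbers of senders
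would differ by one, and the two slots could not both be successes.

So if all three inputs give clean histories, they give the same one. Bound the
deliveries of user~1 using the third input, and those of the other users using
the first. This yields $L\le K+npL-2K+K/8<L$, a contradiction.

Hence one of the three patterns of types has a wasted slot with conditional
probability at least $1/3$. In each pattern, the backlog at the first wasted
slot lies in $[K/4,4K]$. We may thus take $\pi=\nu^n/3$.

\section{Proof of Proposition~\ref{prop:gated}}\label{app:gated}

Let $X^i$ and $Q$ be the values at the start of a cycle. Put $\ell=1+\theta k$
and $D=\sum_i(X^i-Q/n)^2$, and let primes refer to the next cycle. Each of the
$n-k$ silent users has $X^i\le\theta-1$, and all users have the same mean number
of arrivals. Hence, given the start of the cycle,
\begin{align}
 \EXP[(Q')^2-Q^2]&=2Q(1-\eps\ell)+(1-\eps\ell)^2+\sigma^2\ell,\notag\\
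 \EXP[D'-D]&\le-2\theta(1-k/n)Q+2\theta(\theta-1)n+\theta^2k+\ell.\label{eq:D}
\end{align}
In the resulting bound on the drift of $Q^2+2D/\theta$, the coefficient of $Q$
is $2-2\eps\ell-4(1-k/n)$. This is at most $-\eps\ell$. That is immediate if
$k\le n/2$, and follows from $\eps\ell\ge2$ if $k>n/2$. Using $\ell\le1+Q$ and
$(\theta-1)n\le4/\eps$, we find that the drift is at most
\[ -\eps\ell Q/2+6\ell+16/\eps . \]

Sum over the cycles that start by slot $T$. Their total length is at most
$T+n\theta$, and their number is at most $1+\sum_{t\le T}I_t$. Within a cycle,
the expected backlog never exceeds $Q+1$. So $\avg Q$ is bounded, and
$\avg I\to\eps$ by Lemma~\ref{lem:account}. The same sum now gives
\[ \limsup_T\tfrac1T\EXP\textstyle\sum\ell Q\le44/\eps , \]
and hence $J\le45/\eps$.

If $\eps n\ge4$, then $\theta=1$, and the right side of~\eqref{eq:D} is at most
$-2Q+2\ell Q/n+2\ell$. Summing over cycles gives
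$\limsup_T\frac1T\EXP\sum Q\le1+44/(\eps n)$. Each cycle has one wasted slot, so
$\limsup_T\avg{QI}\le1+44/(\eps n)+\eps$. Apply Lemma~\ref{lem:account}.

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

Generate the arrivals for all $RL$ potential service slots in advance, and let
$\Xi=\max_i\max_{s\le RL}|M^i_s|$. By~\eqref{eq:r} and $x\ge\eta^2\log n$, each
walk $M^i$ has variance at most
\begin{equation}\label{eq:var}
 \frac{RL}n\le\frac{2Rx^2}{\eta^2\log n}.
\end{equation}
The maximal form of Bernstein's inequality gives, for $b\ge\Gamma$,
\begin{equation}\label{eq:Xi}
 \PR(\Xi\ge bx)\le2n\exp\Big(-\frac{\eta^2b^2\log n}{4R+b}\Big)\le2n^{1-3b/\Gamma}.
\end{equation}

\subsection*{Part 1}
Levels never decrease, and a user is served only when its level is lowest. So at
all times,
\begin{equation}\label{eq:level}
 \text{every level is at least }\max_jS^j-1 .
\end{equation}
If the report starts after $s$ service slots, then $\sum_jS^j\ge s-1-P$. Hence
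$S^i\ge(s-1-P)/n-1-\Gamma x$ for every $i$. Counting arrivals in service slots
and check slots, the frozen values satisfy
\begin{equation}\label{eq:Z}
 Z^i\le z+ps+\Xi+R-1-S^i\le(1+\Gamma)x+\Xi+R+1 .
\end{equation}
Thus $N=1+\lfloor\max_iZ^i/\theta\rfloor\le C_\eta(1+\Xi/x)$.

At most $R+N$ slots are wasted. The backlog differs from its initial value by at
most
\begin{equation}\label{eq:fluct}
 \max_{s\le RL}\Big|\sum_iM^i_s\Big|+\eps RL+n(R+N).
\end{equation}
Since $\eps RL\le\eta K$ and $n\le K$, we get $F\le C_\eta K(1+\Xi/x)^2$. Part~1
follows from~\eqref{eq:Xi}.

\subsection*{Part 2}
We claim that each of the following events has probability $1-o(1)$:
\begin{enumerate}
\item[(a)] $\Xi<\Gamma x$.
\item[(b)] $\max_{s\le RL}|\sum_iM^i_s|\le\eta K$.
\item[(c)] At most $\eta n/\Gamma$ users have $\min_{s\le RL}M^i_s<-\eta x$.
\item[(d)] Within each run, every walk stays above its value at the start of
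that run minus $(1-6\eta)x$.
\end{enumerate}
For (a), use~\eqref{eq:Xi}. For (b), use~\eqref{eq:var} and Kolmogorov's
inequality. For (c), do the same for each user and then apply Markov's
inequality.

For (d), put $r=r(K/m)$ and $v=(1-6\eta)K/L$, so that
$v\ge r(1-6\eta)/(1-13\eta)$. If $v>1$, such a fall is impossible, because a
walk falls by at most $p$ per slot. If $v\le1$, then $r<1$, and so
$H(r)/r=(\log n)/x$. By the maximal Chernoff bound, a given walk falls that far
in a given run with probability at most $\exp(-(L/n)H(v))$. Here
\[
 \frac LnH(v)=(1-6\eta)x\,\frac{H(v)}v\ge(1-6\eta)x\,\frac vr\,\frac{H(r)}r
 \ge\frac{(1-6\eta)^2}{1-13\eta}\log n\ge(1+\eta)\log n .
\]
So (d) fails with probability at most $Rn^{-\eta}$.

Assume (a)--(d), and let $n$ be large, so that $x$ is large. By~\eqref{eq:Z},
$N\le2+(1+2\Gamma)/\eta\le9\eta R$. Then~\eqref{eq:fluct} is at most $3\eta K$.

Now let the epoch be good. We show by induction that no service slot is idle,
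and that only the users counted in (c) are ever silent in a check slot. Suppose
that this holds so far, and that $s$ service slots have passed. Then every check
slot so far was a collision. Also, the mean level is at most
$(s-P)^+/n+\eta x$, and
\[ Z^i\ge ps+M^i_s-S^i\ge s/n-\eta x+M^i_s-S^i . \]

Suppose that the next slot is a service slot and $s\ge P$. The chosen user has
at most the mean level, so
\[ Z^i\ge(1-5\eta)x+M^i_s+\Gamma x\,\IND[i\text{ is flagged}]. \]
If the user is flagged, this is positive by (a). If not, its walk was at least
$-\eta x$ at the start of the run, and the bound is positive by (d).

Suppose that the next slot is a check slot, so that $s\ge L\ge K/4$.
By~\eqref{eq:level}, $S^i$ is at most the mean level plus one. A user with
$M^i_s\ge-\eta x$ therefore has $Z^i\ge\min\{s,P\}/n-3\eta x-1>0$, and it
transmits. This completes the induction.

\subsection*{Part 3}
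Since $z'<\eta x+N$, a stale next epoch satisfies
\begin{equation}\label{eq:stale}
 K'<\frac{nz'}{2\eta}<\frac K2+\frac{nN}{2\eta}.
\end{equation}
This gives the first bound. For the second, note that $n=o(K)$.

If the present epoch is small and the next is stale, then $K<K'$.
So~\eqref{eq:stale} gives $K'\le nN/\eta$, which has mean $o(K)$.

If the present epoch is good and typical, then $K'\ge(1-6\eta)K\ge0.8K$. For
large $n$, $nz'\le1.6\eta K\le2\eta K'$, so the next epoch is not stale. The
atypical event contributes $o(K)$, by~\eqref{eq:stale} and parts 1 and~2.

\section{Proof of Proposition~\ref{prop:checked}}\label{app:checked}

Fix $T$. Sums over epochs run over those that start by slot $T$. Every epoch
ends with an idle slot, so there are at most $1+\sum_{t\le T}I_t$ of them.

Let $K_{\rm last}$ belong to the last of these epochs. We have
$K'\le\eta K+P'+nN+m$, where $P'$ is the size of the next list. Each of $P'$ and
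$N-1$ is at most the backlog at some slot up to the start of the next epoch.
Hence
\begin{equation}\label{eq:last}
 K_{\rm last}\le C_n\big(1+\max_{t\le T}Q_t\big).
\end{equation}
Below, $O(1)$ denotes a term that is bounded in $T$.

\subsection*{Part 1}
Write $\omega=\omega(1+8\eta)$, $w_K=w(K/m)$, and $r_K=r(K/m)$. We bound the sum
of $Q_tI_t\,w(Q_t/m)$ using Lemma~\ref{lem:epoch}. By the Cauchy--Schwarz
inequality, the atypical event contributes $o(K)$ in expectation to each epoch.
\begin{itemize}
\item A typical good epoch has $Q_t/K\in[1-6\eta,1+3\eta]$ and at most
$(1+9\eta)R$ wasted slots. It contributes at most $RK(w_K+\omega+C\eta)$.
\item A typical small epoch contributes at most $2\eta m$ per wasted slot.
\item A stale epoch contributes at most $C_\eta K$ in expectation. By part~3 of
the lemma,
$\EXP\sum_{\rm stale}K\le o(1)\,\EXP\sum_{\rm good,\,small}K+O(1)$.
\end{itemize}
So there is an absolute constant $C_0$ such that, for large $n$,
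\begin{equation}\label{eq:cost}
 T\avg{QI\,w(Q/m)}\le\EXP\sum_{\rm good}RK(w_K+\omega+C_0\eta)+3\eta mT\avg I+O(1).
\end{equation}

Next, we convert the sum over good epochs into a sum over slots. Let
\[ \phi(q)=\big(w(q/m)+C_1(\omega+\eta)\big)\,r(q/m)+C_\eta\eps . \]
A typical good epoch has at least $RL$ slots. In each of them,
$w(Q_t/m)\ge w_K-\omega$ and $r(Q_t/m)\ge r_K/(1+3\eta)$. By~\eqref{eq:param},
for large $n$, either $Lr_K\ge(1-14\eta)K$ or $L\eps\ge\eta K/(2R)$. We can
therefore choose $C_1$ absolute, and $C_\eta$ depending only on $\eta$, so that
the sum of $\phi(Q_t)$ over such an epoch is at least
\[ RK\big(w_K+\omega+(C_0+1)\eta\big). \]
Truncate the sum of $\phi(Q_t)$ over each good epoch at this value. For large
$n$, the truncated sum has conditional mean at least $RK(w_K+\omega+C_0\eta)$.
Only the last epoch can extend beyond slot $T$, and its truncated sum is at most
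$C_\eta K_{\rm last}$. So~\eqref{eq:cost} gives
\[
 \avg{QI\,w(Q/m)}\le\avg{\phi(Q)}+3\eta m\avg I+\frac{C_\eta\EXP K_{\rm last}+O(1)}T .
\]

First take $w=1$. Since $\phi$ is bounded and $Q_t\le nt$, the
bound~\eqref{eq:last} shows that $\avg{QI}$ is bounded. Lemma~\ref{lem:account}
then gives finite cost, $\avg I\to\eps$, and $\EXP K_{\rm last}=O(\sqrt T)$. Now
take any weight, let $T\to\infty$, and use~\eqref{eq:compare}.

\subsection*{Part 2}
By part~1 of Lemma~\ref{lem:epoch}, $T\avg{QI}\le C\,\EXP\sum K$. Small epochs
have $K\le m$, so the first bound in part~3 of that lemma gives
\[ \EXP\sum K\le2\,\EXP\sum_{\rm good}K+C_n(1+T\avg I). \]

Consider a good epoch. By~\eqref{eq:var} and Kolmogorov's inequality, there is
$c_n\in(0,1]$ such that, with probability at least $1/2$, $|M^i_s|\le x/2$ for
all $i$ and all $s\le c_nL$. Nobody is flagged during the first
$\lceil c_nL\rceil$ slots. On this event, a user chosen to send an unlisted
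packet in one of these slots has $Z^i\ge(1-4\eta)x-x/2>0$. So these slots are
all successes, and $Q_t\le2K$ in each. The sum of $r(Q_t/m)+\eps$ over them is
at least $c_nL(r_K/2+\eps)$, which is at least $c_n'K$ by~\eqref{eq:param}.

Truncating at $c_n'K$ as in part~1, we obtain
\[
 \avg{QI}\le C_n\Big(\avg{r(Q/m)}+\eps+\avg I+\frac{1+\EXP K_{\rm last}}T\Big).
\]
As before,~\eqref{eq:last} shows that $\avg{QI}$ is bounded. Then
Lemma~\ref{lem:account} and~\eqref{eq:compare} give the claim.

\end{document}
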